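\documentclass[aps,pra]{revtex4}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\proj}[1]{\vert#1\rangle\langle#1\vert}
\newcommand{\ess}{\sigma_{\rm ess}}
\DeclareMathOperator{\Trc}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Cutoff-free convergence of diluted iterations to the maximum-likelihood quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gon\c{c}alves, Gomes-Ruggiero and Lavor proved that, in finite dimension, the limit points of the Diluted $R\rho R$ algorithm with Armijo line search are fixed points of the iteration. Such points need not maximize the likelihood. We study the same algorithm on an arbitrary separable Hilbert space, for compact measurement operators and for homodyne data collected in bounded bins at two or more phases. From every faithful initial state, the whole sequence converges in trace norm to a maximum-likelihood state of finite rank, and the error in the log-likelihood is $O(k^{-1-\delta})$ for some $\delta>0$. As a consequence, when the problem and the initial state are truncated, the number of iterations needed for a given accuracy stays bounded as the cutoff grows. In finite dimension, for fixed data and initial log-likelihood bounded below, the rate sets in after a number of iterations logarithmic in the inverse of the smallest initial eigenvalue. This dependence is optimal.
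\end{abstract}
\maketitle

\section{Introduction}

Maximum Likelihood (ML) estimation is a standard way of turning the counts of a tomographic experiment into a density operator \cite{hradil1997,hradil2004}. The estimate is often computed by the $R\rho R$ algorithm, whose steps are cheap and preserve positivity. One of its main applications is optical homodyne tomography \cite{lvovsky}.

The plain iteration can cycle. For this reason \v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{rehacek} introduced a diluted version with a stepsize $t$, which they analyzed under exact line search. Gon\c{c}alves, Gomes-Ruggiero and Lavor \cite{ggl} replaced the exact search by Armijo backtracking. Their main theorem says that every limit point of the iterates satisfies the extremal equation $R(\rho)\rho=\rho$.

That theorem leaves three questions open. First, the extremal equation does not imply optimality at a singular state, and Oberender \cite{oberender} constructed fixed points that are not ML estimates. Second, it gives no rate. Lin, Cheng and Li \cite{lcl} pointed out that the dependence of the number of iterations on the dimension $d$ is unclear. They proposed another algorithm, based on matrix exponentials and logarithms, whose averaged iterates have error at most $(\log d)/k$. Third, the theorem is finite-dimensional, while the Hilbert space of an optical mode is not. In practice one imposes a photon-number cutoff \cite{lvovsky}, which can distort the reconstruction \cite{teo}. The subspace can also be chosen from the measurement \cite{hmr}, or the problem can be regularized \cite{oh}. We know of no convergence theorem for the diluted iteration without a cutoff.

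In this work we address the three questions for the algorithm of \cite{ggl}, without modifying it. We treat compact measurement operators, which include all finite-dimensional ones, and binned homodyne measurements, which are not compact. In both cases the iterates converge in trace norm to an ML state of finite rank, with error $O(k^{-1-\delta})$ at the last iterate (Theorem \ref{main}). The existence of an ML state is part of the conclusion. We assume neither tomographic completeness nor genericity of the data. For compact operators we also bound the time needed to leave all the spurious fixed points behind (Theorem \ref{entry}). In both cases we obtain an error bound that is uniform in the cutoff (Corollary \ref{cutoff}). The constants depend on the data, so these results do not replace the worst-case bound of \cite{lcl}.

Two known ideas underlie the proof. One is that a \L{}ojasiewicz inequality forces an ascent method to converge \cite{loj,ama,ab,josz}. In infinite dimension such an inequality is sought by a finite-dimensional reduction, as in Simon \cite{simon} and, for the likelihood of Gaussian mixtures, in Wang \emph{et al.} \cite{wang}. The other is that a multiplicative iteration started with full support can only converge to an optimum. This principle appears in Chizat and Bach \cite{cb}. The version closest to ours is a matrix lemma that Ru, Li, Gao and Jiang \cite[Lemma 6]{ru} proved for the Reimpell--Werner iteration. In finite dimension these two ideas already yield convergence. For homodyne data they do not suffice, because the state space is not compact and the \L{}ojasiewicz inequality is false. We use the uncertainty principle to confine this failure to finitely many vectors of outcome probabilities, and then show that the iteration cannot settle at any of them.

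Section \ref{setting} describes the algorithm and the measurements. Section \ref{tools} collects the general tools, and Section \ref{conv} contains the proofs. Section \ref{examples} gives three examples, and Section \ref{final} lists what remains open.

\section{$R\rho R$ iterations on a Hilbert space}\label{setting}

Let $\mathcal H$ be a separable complex Hilbert space, of finite or infinite dimension. A \emph{state} is a positive operator of trace one. It is \emph{faithful} if its kernel is trivial, as for a positive definite matrix or a thermal state. The operator, trace and Hilbert--Schmidt norms are $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$.

The \emph{data} are the nonzero operators $0\preceq E_i\preceq I$, $i=1,\dots,m$, of the outcomes that occurred, and their frequencies $f_i>0$, with $\sum_if_i=1$. The $E_i$ need not sum to $I$. An \emph{ML state} is a state that attains
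$$
F^*=\sup_\rho F(\rho),\qquad F(\rho)=\sum_if_i\log p_i(\rho),\qquad p_i(\rho)=\Trc(E_i\rho).
$$
For a \emph{weight} $w\in(0,\infty)^m$, put
$$
R_w=\sum_iw_iE_i,\qquad \Phi(w)=\sum_if_i\log(f_i/w_i).
$$
We use the $\ell^1$ norm $|\cdot|$ on weights, so that $\norm{R_w-R_{w'}}\le|w-w'|$. A state with finite $F(\rho)$ has the weight $w(\rho)=(f_i/p_i(\rho))_i$. Then $F(\rho)=\Phi(w(\rho))$, the gradient of $F$ is $R(\rho)=R_{w(\rho)}$, and $\Trc(R(\rho)\rho)=1$.

For two such states let $x_i=p_i(\sigma)/p_i(\rho)$. Since $\sum_if_ix_i=\Trc(R(\rho)\sigma)$,
\begin{equation}\label{gap}
F(\rho)-F(\sigma)=\sum_if_i\,(x_i-1-\log x_i)+\Trc\big((I-R(\rho))\sigma\big).
\end{equation}
Each term of the sum is nonnegative, so
\begin{equation}\label{cert}
F^*-F(\rho)\le\norm{R(\rho)}-1.
\end{equation}
Thus $R(\rho)\preceq I$ certifies optimality. The extremal equation only expresses the vanishing of the residual
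$$
g(\rho)=\norm{(R(\rho)-I)\rho^{1/2}}_2 .
$$

Writing $R=R(\rho)$ and $g=g(\rho)$, the diluted step \cite{rehacek} of size $t>0$ is
\begin{equation}\label{step}
\rho(t)=\frac{(I+tR)\rho(I+tR)}{\Trc\big((I+tR)\rho(I+tR)\big)}=\frac{M\rho M}{1+\tau^2g^2},
\qquad \tau=\frac t{1+t},\quad M=I+\tau(R-I).
\end{equation}
The algorithm of \cite{ggl}, where $\rho(t)-\rho$ is written as $tD$, makes sense on any $\mathcal H$.

\medskip
\noindent{\bf Algorithm 1}

\noindent{\bf Step 0.} Choose a faithful $\rho^0$ and parameters $t_{\max}>0$, $0<\gamma<1$, $0<\alpha_0\le\alpha_1<1$. Put $k=0$ and $t_{-1}=t_{\max}$.

\noindent{\bf Step 1.} If $g(\rho^k)=0$, stop. Otherwise put $t=\max\{1,t_{k-1}\}$.

\noindent{\bf Step 2.} As long as the condition
\begin{equation}\label{armijo}
F(\rho^k(t))>F(\rho^k)+\gamma\Trc\big(R(\rho^k)(\rho^k(t)-\rho^k)\big)
\end{equation}
fails, replace $t$ by a number in $[\alpha_0t,\alpha_1t]$.

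\noindent{\bf Step 3.} Put $t_k=t$ and $\rho^{k+1}=\rho^k(t)$, increase $k$, and return to Step 1.
\medskip

If the algorithm stops, we continue the sequence as a constant one, with stepsizes equal to $1$. We consider two classes of data.

\medskip
\noindent{\bf (C) Compact measurements.} Every $E_i$ is compact. This always holds in finite dimension. It also holds for heterodyne detection and for photon counting with any positive efficiency, with or without a displacement.

\medskip
\noindent{\bf (H) Binned homodyne measurements.} Here $\mathcal H=L^2(\mathbb R)$, and $X_\phi$ is the quadrature at phase $\phi$. There are finitely many phases, at least two, distinct modulo $\pi$. Each phase has a finite nonempty family of \emph{bins}, which are disjoint bounded intervals of positive length. Let $Q_1,\dots,Q_J$ be the spectral projections of the quadratures onto their bins. We require
$$
E_i=\sum_j\nu_{ij}Q_j,\qquad \nu_{ij}\ge0,
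$$
with every bin occurring in some $E_i$. Ideal detection corresponds to $E_i=Q_i$, with the empty bins discarded. General coefficients allow any detector response that is a step function of bounded support.

\section{Convergence theory under a gradient inequality}\label{tools}

This section contains standard material, in the form needed below.

\begin{teo}[\L{}ojasiewicz \cite{loj}]\label{loj}
If $\Psi$ is real-analytic near $z_0\in\mathbb R^n$, there are $\theta\in(1/2,1)$ and $C>0$ such that $|\Psi(z)-\Psi(z_0)|^\theta\le C\norm{\nabla\Psi(z)}$ for all $z$ near $z_0$.
\end{teo}

When the left side is bounded, such an inequality remains true for a larger $\theta$ after a change of $C$. Finitely many of them can therefore be given a common exponent. The next lemma is the usual way of applying them \cite{ama,ab,josz}.

\begin{lema}\label{seq}
Let $F_k\in\mathbb R$ and $g_k\in[0,\bar g]$ satisfy $F_{k+1}-F_k\ge c_0g_k^2$, with $c_0>0$. Let $V\subset\mathbb R$ be finite and nonempty, let $\theta\in(1/2,1)$, and consider the condition
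\begin{equation}\label{kl}
\dist(F_k,V)^\theta\le C_0\,g_k .
\end{equation}
There is $C_1$, depending only on $c_0,C_0,\bar g,\theta$, with the following properties.

(a) If \eqref{kl} holds at the index $k$, then $g_k\le C_1\int_{F_k}^{F_{k+1}}\dist(v,V)^{-\theta}\,dv$.

(b) Suppose that $F_k\to F_\infty$, that $V=\{F_\infty\}$, and that \eqref{kl} holds for all $k\ge K$. Define $\delta>0$ by $1+\delta=1/(2\theta-1)$. Then, for $j\ge1$,
$$
F_\infty-F_{K+j}\le C_1j^{-1-\delta},\qquad \sum_{k\ge K+j}g_k\le C_1j^{-\delta/2}.
$$
\end{lema}

\begin{proof}
(a) We may assume $g_k>0$. On the subinterval $[F_k,F_k+c_0g_k^2]$ we have
$$
\dist(v,V)^\theta\le C_0g_k+(c_0g_k^2)^\theta\le C'g_k,\qquad C'=C_0+c_0^\theta\bar g^{\,2\theta-1}.
$$
Hence the integral is at least $c_0g_k/C'$.

(b) The numbers $h_k=F_\infty-F_k$ satisfy $h_k-h_{k+1}\ge c_0C_0^{-2}h_k^{2\theta}$ for $k\ge K$. While they are positive, the convexity of $h\mapsto h^{1-2\theta}$ gives
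$$
h_{k+1}^{1-2\theta}-h_k^{1-2\theta}\ge(2\theta-1)c_0C_0^{-2}.
$$
Summation gives the first bound. By (a), $\sum_{k\ge K+j}g_k$ is at most a constant times $h_{K+j}^{1-\theta}$, and $(1-\theta)(1+\delta)=\delta/2$.
\end{proof}

We also need the \emph{essential spectrum} $\ess(R)$ of a bounded self-adjoint operator \cite{kato,conway}. It is the spectrum with the isolated eigenvalues of finite multiplicity removed, and it is empty in finite dimension. In infinite dimension it equals the spectrum of $R$ modulo compact operators. In particular $\ess(R)=\{0\}$ for compact $R$, and the Hausdorff distance between $\ess(R)$ and $\ess(R')$ is at most $\norm{R-R'}$.

\section{Convergence of the Diluted $R\rho R$ to an ML state}\label{conv}

We first bound the stepsizes. We then prove a gradient inequality and an instability lemma, both valid for arbitrary data. After that we treat the points at which the gradient inequality fails in case (H), and deduce the main results.

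Fix $b>0$ with $F(\rho^0)\ge-b$, and put $a=\exp(-b/\min_if_i)$. Since all $p_i\le1$, every state with $F(\rho)\ge-b$ satisfies
\begin{equation}\label{box}
p_i(\rho)\ge a,\qquad w(\rho)\in W:=\prod_i[f_i,f_i/a],\qquad 1+g(\rho)^2=\Trc(R(\rho)^2\rho)\le\norm{R(\rho)}\le1/a .
\end{equation}

\begin{lema}\label{steps}
Let $F(\rho)\ge-b$ and $t>0$. In the notation of \eqref{step},
$$
\norm{\rho(t)-\rho}_1\le2\tau g,\qquad s:=\Trc\big(R(\rho(t)-\rho)\big)\ge a\tau g^2 ,
$$
where $R$ is the gradient at $\rho$. If $g>0$ and $t<t_*:=(1-\gamma)a^3/4$, then $F(\rho(t))>F(\rho)+\gamma s$.
\end{lema}

\begin{proof}
We use the factored form of the step (see \cite{oberender}). Let $G=R-I$ and $A=\rho^{1/2}$. Then $\rho(t)=A'A'^\dagger$ with $A'=(A+\tau GA)/\sqrt{1+\tau^2g^2}$. This is the projection of $A+\tau GA$ onto the Hilbert--Schmidt unit ball, which contains $A$. Hence $\norm{A'-A}_2\le\tau g$, and the first inequality follows.

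Since $G\succeq-I$, we have $G^3\succeq-G^2$. By \eqref{box},
$$
s=\frac{2\tau g^2+\tau^2\Trc(G^3\rho)}{1+\tau^2g^2}\ge a\tau g^2 .
$$
If $t<t_*$, the numbers $y_i=p_i(\rho(t))/p_i(\rho)-1$ satisfy $|y_i|\le2\tau g/a\le1/2$, so $\log(1+y_i)\ge y_i-y_i^2$. As $\sum_if_iy_i=s$, we obtain
$$
F(\rho(t))-F(\rho)\ge s-4\tau^2g^2/a^2>s-(1-\gamma)a\tau g^2\ge\gamma s .\qedhere
$$
\end{proof}

Thus the backtracking terminates, and the accepted stepsizes lie between $t_{\min}=\alpha_0t_*$ and $T=\max\{1,t_{\max}\}$. Every sequence generated by Algorithm 1 is therefore admissible in the following sense.

\begin{defi}
A sequence $\rho^{k+1}=\rho^k(t_k)$ is \emph{admissible} if $\rho^0$ is faithful, $F(\rho^0)\ge-b$, and each $t_k$ lies in $[t_{\min},T]$ and satisfies \eqref{armijo} with $\ge$ in place of $>$.
\end{defi}

We write $F_k$, $g_k$, $w^k$, $\tau_k$ and $M_k$ for the quantities at step $k$. Let $\tau_{\min}=t_{\min}/(1+t_{\min})$ and $c_0=\gamma a\tau_{\min}$. Lemma \ref{steps} and \eqref{box} give
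\begin{equation}\label{ascent}
F_{k+1}-F_k\ge c_0g_k^2,\qquad \norm{\rho^{k+1}-\rho^k}_1\le2g_k,\qquad |w^{k+1}-w^k|\le2a^{-2}g_k .
\end{equation}
In particular $\sum_kg_k^2\le b/c_0$ and $g_k\to0$. The product of the denominators in \eqref{step} is then bounded. With $c_1=e^{-b/c_0}$,
\begin{equation}\label{product}
\rho^n\succeq c_1\,M_{n-1}\cdots M_k\,\rho^k\,M_k\cdots M_{n-1}\qquad(n\ge k).
\end{equation}
All the $\rho^k$ are faithful, because $M_k\succeq(1+T)^{-1}I$.

The weights $w^k$ stay in the compact set $W$, even though no compactness is known yet for the states. We classify their possible limit points.

\begin{defi}
A weight $w$ is \emph{regular} if $1\notin\ess(R_w)$, and \emph{singular} otherwise. It is \emph{unstable} if some number $\lambda$ with $1<\lambda<\norm{R_w}$ lies outside the spectrum of $R_w$.
\end{defi}

A regular weight with $\norm{R_w}>1$ is unstable, since the spectrum of $R_w$ does not accumulate at $1$.

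\begin{lema}\label{grad}
Let $\bar w$ be regular. There are $r>0$, $\theta\in(1/2,1)$ and $C_0$ such that
$$
|F(\rho)-\Phi(\bar w)|^\theta\le C_0\,g(\rho)
$$
for every state with $|w(\rho)-\bar w|\le r$.
\end{lema}

\begin{proof}
Choose $\beta>0$ such that $R_{\bar w}$ has no spectrum in $[1-3\beta,1+3\beta]$, except possibly the point $1$. For $|w-\bar w|<\beta$, the spectrum of $R_w$ avoids the annulus $\beta\le|z-1|\le2\beta$. The spectral projection
$$
P(w)=\frac1{2\pi i}\oint_{|z-1|=3\beta/2}(zI-R_w)^{-1}\,dz
$$
is therefore real-analytic in $w$ and has a constant finite rank $n$. If $n=0$, then $g(\rho)\ge\beta$ for the states in question, and the claim is immediate.

Otherwise let $U_0$ be an isometry from $\mathbb C^n$ onto the range of $P(\bar w)$. For $w$ near $\bar w$,
$$
U(w)=P(w)U_0\big(U_0^\dagger P(w)U_0\big)^{-1/2}
$$
is a real-analytic isometry onto the range of $P(w)$. The Hermitian matrix $Z(w)=U^\dagger(R_w-I)U$ satisfies $(R_w-I)U=UZ$. Define
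$$
\Psi(w,B)=\Phi(w)+\Trc\big(B^\dagger Z(w)B\big),\qquad B\in\mathbb C^{n\times n}.
$$
This is a real-analytic function of finitely many real variables, with
\begin{equation}\label{dpsi}
\nabla_B\Psi=2ZB,\qquad
\frac{\partial\Psi}{\partial w_i}=-\frac{f_i}{w_i}+\Trc(E_iUBB^\dagger U^\dagger)+2\,{\rm Re}\Trc\big(B^\dagger(\partial_iU)^\dagger UZB\big).
\end{equation}

At a critical point of the form $(\bar w,B)$ we have $ZB=0$, so $\Psi=\Phi(\bar w)$. By Theorem \ref{loj}, an inequality
\begin{equation}\label{lojpsi}
|\Psi-\Phi(\bar w)|^\theta\le C\norm{\nabla\Psi}
\end{equation}
holds near such a point. It holds trivially near a noncritical point. By compactness, \eqref{lojpsi} holds with common constants for $|w-\bar w|\le r$ and $\norm B_2\le1$, for some $r>0$.

Now let $\rho$ be a state whose weight $w$ lies in this ball. Write $G=R_w-I$, $P=P(w)$, $P^\perp=I-P$ and $g=g(\rho)$. Take $B=(U^\dagger\rho U)^{1/2}$. Then
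$$
\norm B_2\le1,\qquad UBB^\dagger U^\dagger=P\rho P,\qquad \norm{ZB}_2^2=\Trc(G^2P\rho)\le g^2 .
$$
Since $|G|\succeq\beta I$ on the range of $P^\perp$,
$$
\norm{\rho-P\rho P}_1\le2\norm{P^\perp\rho^{1/2}}_2\le2g/\beta,\qquad |\Trc(GP^\perp\rho)|\le g^2/\beta .
$$
Using $f_i/w_i=\Trc(E_i\rho)$ in \eqref{dpsi}, we find $\norm{\nabla\Psi(w,B)}\le C'g$. Using $\Trc(G\rho)=0$, we find
$$
|\Psi(w,B)-F(\rho)|=|\Trc(GP\rho)|\le g^2/\beta .
$$
Therefore $|F(\rho)-\Phi(\bar w)|^\theta\le CC'g+(g^2/\beta)^\theta$. This is at most $C_0g$, because $2\theta>1$ and $g\le\norm G$ is bounded on the ball.
\end{proof}

The next lemma is an invariant cone argument. It is a quantitative counterpart, for operators, of \cite[Lemma 6]{ru}.

\begin{lema}\label{cone}
Let $\bar w$ be unstable, with $\lambda$ as in the definition. Let $2r$ be the distance from $\lambda$ to the spectrum of $R_{\bar w}$, let $P\ne0$ be the spectral projection of $R_{\bar w}$ for $(\lambda,\infty)$, and put $\kappa=1+\tau_{\min}(\lambda-1)$. Suppose that an admissible sequence satisfies $|w^j-\bar w|\le r$ for $k\le j<n$. If $\rho^k\succeq\proj x$ and $\norm{P^\perp x}\le\norm{Px}$, then
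$$
c_1\,\kappa^{2(n-k)}\norm{Px}^2\le1 .
$$
In particular, the weights of an admissible sequence cannot converge to $\bar w$.
\end{lema}

\begin{proof}
Let $\norm{P^\perp y}\le\norm{Py}$ and $k\le j<n$. Then $\norm{(R_{w^j}-R_{\bar w})y}\le2r\norm{Py}$. The spectrum of $R_{\bar w}$ lies in $[\lambda+2r,\infty)$ on the range of $P$, and in $[0,\lambda-2r]$ on the range of $P^\perp$. Since $M_j=(1-\tau_j)I+\tau_jR_{w^j}$, it follows that
$$
\norm{PM_jy}\ \ge\ (1-\tau_j+\tau_j\lambda)\norm{Py}\ \ge\ \norm{P^\perp M_jy}.
$$
By induction, $\norm{M_{n-1}\cdots M_kx}\ge\kappa^{n-k}\norm{Px}$. Taking the trace in \eqref{product} gives the inequality.

If $w^j\to\bar w$, the hypothesis on the weights holds for some $k$ and every $n$. The range of $(\rho^k)^{1/2}$ is dense. So there is a unit vector $\xi$ for which $x=(\rho^k)^{1/2}\xi$ lies in the nonempty open cone $\norm{P^\perp x}<\norm{Px}$. Then $\rho^k\succeq\proj x$, and letting $n\to\infty$ gives a contradiction.
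\end{proof}

\begin{prop}\label{regular}
If the weights of an admissible sequence have a regular limit point $\bar w$, then $\rho^k$ converges in trace norm to a state $\rho^*$ with
$$
w(\rho^*)=\bar w,\qquad R(\rho^*)\rho^*=\rho^*,\qquad R(\rho^*)\preceq I .
$$
\end{prop}

\begin{proof}
The monotone sequence $F_k$ tends to $F_\infty=\Phi(\bar w)$. Take $r$ and $\theta$ from Lemma \ref{grad}. If $|w^k-\bar w|\le r$ for $K\le k<n$, then Lemma \ref{seq}(a), with $V=\{F_\infty\}$, gives
$$
\sum_{k=K}^{n-1}g_k\le\ell_K:=\frac{C_1}{1-\theta}(F_\infty-F_K)^{1-\theta}.
$$
Choose $K$ with $|w^K-\bar w|+2a^{-2}\ell_K\le r$. By \eqref{ascent} and induction on $n$, the weights never leave the ball after step $K$. Hence $\sum_kg_k<\infty$, and $\rho^k$ converges in trace norm to a state $\rho^*$.

By continuity, $w(\rho^*)=\bar w$ and $g(\rho^*)=0$. If $\norm{R_{\bar w}}>1$, the regular weight $\bar w$ would be unstable, which Lemma \ref{cone} excludes.
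\end{proof}

In case (C) every weight is regular. In case (H) we must still exclude that all the limit points are singular. There we can write
$$
R_w=\sum_ju_jQ_j,\qquad u_j=\sum_iw_i\nu_{ij}>0 .
$$

\begin{lema}\label{homo}
Assume (H). The product $Q_jQ_l$ is compact for $j\ne l$. Moreover, for every weight $w$:

(a) $\ess(R_w)\subset\{0,u_1,\dots,u_J\}$;

(b) none of the numbers $u_j$ is an eigenvalue of $R_w$;

(c) $\norm{R_w}>\max_ju_j$.
\end{lema}

\begin{proof}
The wave functions of a vector in two quadrature representations, with phase difference $\alpha\notin\pi\mathbb Z$, are related by a fractional Fourier transform \cite{namias}. Its kernel is a constant multiple of
$$
\exp\Big(i\,\frac{(x^2+y^2)\cos\alpha-2xy}{2\sin\alpha}\Big).
$$
The kernel and the bins are bounded, so $Q_jQ_l$ is Hilbert--Schmidt for bins at different phases. For different bins at the same phase it is zero. Modulo compact operators the $Q_j$ are thus mutually orthogonal projections, which proves (a).

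The transform of an $L^2$ function with bounded support is an entire function of $x$. An entire function that vanishes on an interval is zero. This gives the following form of the uncertainty principle.

\smallskip
(U) \emph{Let $\chi$ be a sum of vectors from the ranges of projections $Q_l$ whose phases differ from that of $Q_j$. If $Q_j\chi=0$, then $\chi=0$.}
\smallskip

Fix $j$, and fix a bin $l$ at another phase. Write $R_w=D+D'$, where $D$ collects the terms at the phase of $j$. Suppose that $R_w\psi=u_j\psi$. Since $Q_jD=u_jQ_j$, we get $Q_jD'\psi=0$, and (U) gives $D'\psi=0$. As $D'\succeq u_lQ_l$, it follows that $Q_l\psi=0$. Also $\psi=D\psi/u_j$, so (U) applies to $\psi$ and the bin $l$. Hence $\psi=0$, which proves (b).

Finally, let $\psi$ be a unit vector in the range of $Q_j$. By (U), $Q_l\psi\ne0$. Therefore $\langle\psi|R_w|\psi\rangle\ge u_j+u_l\norm{Q_l\psi}^2>u_j$, which proves (c).
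\end{proof}

Part (b) is the decisive one. It implies that the iterates can approach a singular weight only if all of their trace escapes to infinity. There the bins behave like disjoint classical outcomes.

\begin{prop}\label{nosing}
Assume (H). The weights of every admissible sequence have a regular limit point.
\end{prop}

\begin{proof}
Let $w$ be a singular limit point. By Lemma \ref{homo}(a), some $u_j$ equals $1$. By (a) and (c), the interval $(\max_ju_j,\norm{R_w})$ is nonempty and contains only isolated points of the spectrum. So $w$ is unstable. By (b), the self-adjoint operator $R_w-I$ is injective, and therefore has dense range.

Pass to a subsequence along which $w^k\to w$ and all the limits $q_j=\lim\Trc(Q_j\rho^k)$ exist. With $A_k=(\rho^k)^{1/2}$,
$$
\norm{(R_w-I)A_k}_2\le g_k+|w^k-w|\to0 .
$$
Hence $A_ky\to0$ for every $y$ in the range of $R_w-I$, and by density for every $y\in\mathcal H$. It follows that $\norm{YA_k}_2\to0$ for every $Y$ of finite rank. Since $\norm{A_k}_2=1$, the same holds for every compact $Y$.

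The operator $Q_j(R_w-I)-(u_j-1)Q_j$ is compact, so $(u_j-1)\norm{Q_jA_k}_2\to0$. We have obtained
\begin{equation}\label{classical}
\frac{f_i}{w_i}=\sum_j\nu_{ij}q_j,\qquad u_j=1\ \text{ whenever }\ q_j>0 .
\end{equation}

Let $w'$ be a singular limit point with corresponding vectors $u'$ and $q'$, and suppose that $q'$ has the same support as $q$. By \eqref{classical},
$$
\sum_if_i\frac{w_i}{w_i'}=\sum_ju_jq_j'=\sum_ju_j'q_j'=\sum_if_i=1 .
$$
The same holds with $w$ and $w'$ exchanged. Adding the two identities gives $\sum_if_i(w_i/w_i'+w_i'/w_i-2)=0$, so $w=w'$. There are thus at most $2^J$ singular limit points.

The sequence $w^k$ is bounded and $|w^{k+1}-w^k|\to0$, so its set of limit points is connected. If all of them were singular, this set would be finite, hence a single point. The weights would then converge to an unstable weight, contradicting Lemma \ref{cone}.
\end{proof}

We can now state the main result.

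\begin{teo}\label{main}
Assume (C) or (H). Then ML states exist, and all of them have finite rank. From every faithful $\rho^0$, the sequence generated by Algorithm 1, and indeed every admissible sequence, converges in trace norm to an ML state $\rho^*$. Moreover, there is an index $k_0$ such that
\begin{equation}\label{rate}
F^*-F(\rho^k)\le C\,k^{-1-\delta},\qquad \norm{\rho^k-\rho^*}_1\le C\,k^{-\delta/2}\qquad(k\ge k_0).
\end{equation}
Here $\delta>0$ depends only on the data, and $C$ depends only on the data, the parameters of the algorithm and $b$.

For arbitrary bounded $E_i$, the same conclusions hold for every admissible sequence along which $\dist\big(1,\ess(R(\rho^k))\big)$ does not tend to zero.
\end{teo}

\begin{proof}
In each case the weights have a regular limit point $w^*$. Under (C) this follows from the compactness of $W$, and under (H) from Proposition \ref{nosing}. In the last case it follows from the compactness of $W$ and the continuity of the essential spectrum. By Proposition \ref{regular}, $\rho^k\to\rho^*$ with $w(\rho^*)=w^*$ and $R_{w^*}\preceq I$. By \eqref{cert}, $\rho^*$ is an ML state.

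Apply \eqref{gap} with $\rho=\rho^*$. All terms on its right side are now nonnegative. Thus every ML state has the weight $w^*$ and is supported on $\ker(I-R_{w^*})$, which has finite dimension. In particular, $w^*$ depends only on the data.

Take $r$, $\theta$ and $C_0$ from Lemma \ref{grad} at $w^*$. By \eqref{gap} again, there is $\Delta>0$, depending only on the data, such that $F^*-F(\sigma)\le\Delta$ implies $|w(\sigma)-w^*|\le r$. Let
\begin{equation}\label{K}
K=\min\{k:\ F^*-F_k\le\Delta\}.
\end{equation}
Lemma \ref{seq}(b) applies from the index $K$ on. Together with \eqref{ascent}, it gives \eqref{rate} with $k_0=2K+1$.
\end{proof}

The index $k_0$ accounts for the time spent near spurious fixed points. To bound it, let $\Gamma=\sum_iE_i^2$. In finite dimension, if the $E_i$ belong to a POVM, then $\Gamma\preceq I$, and the hypothesis of the next theorem holds with $\mu=\lambda_{\min}(\rho^0)$.

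\begin{teo}\label{entry}
Assume (C), and let $\rho^0\succeq\mu\Gamma$ with $0<\mu\le1$. Then \eqref{rate} holds with $k_0\le C\log(2/\mu)$, where $C$ depends only on the data, the parameters of the algorithm and $b$. Consequently $F^*-F(\rho^k)\le\varepsilon$ after
$$
O\big(\log(2/\mu)+\varepsilon^{-1/(1+\delta)}\big)
$$
iterations, uniformly over such initial states.
\end{teo}

\begin{proof}
We bound the index $K$ in \eqref{K}. All constants in this proof depend only on the data, the parameters and $b$.

First we bound the length of the trajectory, in the manner of \cite{josz}. Cover $W$ by finitely many balls given by Lemma \ref{grad}, and let $V$ be the set of values of $\Phi$ at their centers. Then \eqref{kl} holds for every $k$, with common constants. By Lemma \ref{seq}(a) and \eqref{ascent},
\begin{equation}\label{length}
\sum_k|w^{k+1}-w^k|\le\ell:=2a^{-2}C_1\int_{-b}^0\dist(v,V)^{-\theta}\,dv<\infty .
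\end{equation}

Next we propagate the lower bound on $\rho^0$. Let $\norm y_\Gamma^2=\sum_i\norm{E_iy}^2$. Then $\norm y_\Gamma\le\sqrt m\,\norm y$, and $\norm{R_wy}\le a^{-1}\norm y_\Gamma$ for $w\in W$. From
$$
M_k^{-1}=(1+t_k)\big(I-t_k(I+t_kR_{w^k})^{-1}R_{w^k}\big)
$$
we get $\norm{M_k^{-1}y}_\Gamma\le L\norm y_\Gamma$, where $L=(1+T)(1+T\sqrt m/a)$. Equivalently, $M_k\Gamma M_k\succeq L^{-2}\Gamma$. By \eqref{product},
\begin{equation}\label{floor}
\rho^k\succeq c_1\mu L^{-2k}\,\Gamma\succeq c_1\mu a^2L^{-2k}R_w^2\qquad\text{for all }w\in W .
\end{equation}

For $k<K$, inequality \eqref{cert} places $w^k$ in the compact set $W'=\{w\in W:\norm{R_w}\ge1+\Delta\}$. Every point of $W'$ is unstable. Cover $W'$ by finitely many balls centered in $W'$, each with half the radius that Lemma \ref{cone} assigns to its center. Let $r_0$ be the smallest radius of these balls, and let $\kappa_0>1$ be the smallest of the corresponding constants $\kappa$.

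Put $n_0=0$. While $n_s<K$, let $n_{s+1}$ be the first $n>n_s$ such that $|w^n-w^{n_s}|>r_0$ or $n=K$. By \eqref{length}, this divides $\{0,\dots,K-1\}$ into at most $1+\ell/r_0$ blocks. On each block, Lemma \ref{cone} applies with the center $\bar w$ of a ball that contains $w^{n_s}$.

Let $\psi$ be a unit eigenvector of the compact operator $R_{\bar w}$ for its largest eigenvalue. Then $P\psi=\psi$ and $R_{\bar w}^2\succeq\proj\psi$. By \eqref{floor}, we may take $x=a\sqrt{c_1\mu}\,L^{-n_s}\psi$ in Lemma \ref{cone}, which yields
$$
c_1^2a^2\mu\,L^{-2n_s}\,\kappa_0^{2(n_{s+1}-n_s)}\le1 .
$$
Thus $n_{s+1}\le C'\big(n_s+\log(2/\mu)\big)$. Since the number of blocks is bounded, $K\le C''\log(2/\mu)$.
\end{proof}

Finally we return to computations with a cutoff. Let $\Pi_d$ be orthogonal projections of finite rank that converge strongly to $I$, for instance onto the first $d$ Fock states. Fix a faithful $\rho^0$. Let $\rho_d^k$ be generated by Algorithm 1 on the range of $\Pi_d$, with the operators $\Pi_dE_i\Pi_d$, with fixed parameters, and with
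$$
\rho_d^0=\Pi_d\rho^0\Pi_d/\Trc(\Pi_d\rho^0).
$$

\begin{coro}\label{cutoff}
Assume (C) or (H). There are a constant $C'$ and numbers $\varepsilon_d\to0$ such that, for all large $d$ and all $k\ge1$,
$$
F^*-F(\rho_d^k)\le C'k^{-1-\delta}+\varepsilon_d .
$$
The trace-norm distance from $\rho_d^k$ to the set of ML states of the untruncated problem tends to zero as $k,d\to\infty$, at any relative speed.
\end{coro}

\begin{proof}
Take $b=1-F(\rho^0)$. The stepsizes of the admissible sequences that start at $\rho^0$ form a closed subset of the compact space $[t_{\min},T]^{\mathbb N}$. On this subset, the open conditions $F^*-F_k<\Delta$ become weaker as $k$ grows. By Theorem \ref{main} they cover it. So the index \eqref{K} is bounded, and there is $C'$ such that
\begin{equation}\label{unif}
F^*-F_k\le C'k^{-1-\delta}\qquad(k\ge1)
\end{equation}
for all these sequences.

We have $\rho_d^0\to\rho^0$ in trace norm, so $F(\rho_d^0)\ge-b$ for large $d$. The constants $a$, $t_{\min}$ and $T$ do not involve the measurement operators, so they also serve for the truncated runs.

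If the first claim fails, there are $\varepsilon>0$, $d_n\to\infty$ and $k_n\ge1$ with
$$
F^*-F(\rho_{d_n}^{k_n})\ge C'k_n^{-1-\delta}+\varepsilon .
$$
Pass to a subsequence along which, for each $k$, the $k$-th stepsize converges to some $t_k$. We may also assume that $k_n$ is constant or tends to infinity. Define $\rho^{k+1}=\rho^k(t_k)$ on $\mathcal H$.

If uniformly bounded self-adjoint operators $Y_n$ converge strongly to $Y$, and $\sigma_n\to\sigma$ in trace norm, then $Y_n\sigma_nY_n\to Y\sigma Y$ in trace norm. By induction, $\rho_{d_n}^k\to\rho^k$ for each $k$. The nonstrict Armijo inequality passes to the limit, so the sequence $\rho^k$ is admissible. If $k_n$ is constant, \eqref{unif} is violated at that index. If $k_n\to\infty$, monotonicity of the likelihood gives $F^*-F(\rho^k)\ge\varepsilon$ for every $k$, which also violates \eqref{unif}.

For the second claim, let $\sigma_n$ be any states with $F(\sigma_n)\to F^*$. By \eqref{gap}, $\Trc((I-R_{w^*})\sigma_n)\to0$. Let $P$ be the projection onto $\ker(I-R_{w^*})$. Since $w^*$ is regular, $P$ has finite rank and $I-R_{w^*}\succeq cP^\perp$ for some $c>0$. Hence $\norm{\sigma_n-P\sigma_nP}_1\to0$. The sequence $\sigma_n$ is therefore relatively compact in trace norm, and its limit points are ML states.
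\end{proof}

\section{Illustrative examples}\label{examples}

The following three examples can be worked out exactly. They show the obstacle met in the homodyne case, the need for a hypothesis on the measurement, and the sharpness of Theorem \ref{entry}.

First, let $E_1=Q_1$ and $E_2=Q_2$ project onto the bin $[-1,1]$ of $X_0$ and of $X_{\pi/2}$, and let $f_1=f_2=1/2$. On the range of $Q_1$, the operator $Q_1Q_2Q_1$ has simple eigenvalues $1>s_0^2>s_1^2>\cdots$, which are positive and tend to zero. Its unit eigenvectors $e_n$ are the truncated prolate spheroidal functions \cite{slepian}. Let $\psi_n^\pm$ be the normalization of $e_n\pm Q_2e_n/s_n$. A direct computation gives
$$
(Q_1+Q_2)\psi_n^\pm=(1\pm s_n)\psi_n^\pm,\qquad p_1=p_2=\frac{1\pm s_n}2,\qquad R=\frac{Q_1+Q_2}{1\pm s_n}.
$$
Every state $\proj{\psi_n^\pm}$ is thus a fixed point. Their weights tend to the singular weight $(1,1)$, and their log-likelihoods accumulate at $\Phi(1,1)=-\log2$ from both sides. So the inequality of Lemma \ref{grad} fails at $(1,1)$ for every exponent. The extremal equation does not distinguish among these infinitely many states. The largest eigenvalue $1+s_0$ of $Q_1+Q_2$ is simple, so by \eqref{gap} the only ML state is $\proj{\psi_0^+}$. By Theorem \ref{main}, Algorithm 1 converges to it from every faithful state.

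Second, replace both bins by the half-line $(0,\infty)$. Coherent states far out in the first quadrant show that $F^*=0$. This value is not attained. Indeed, a nonzero wave function with only positive momenta lies in a Hardy space, and so it cannot vanish on a half-line. Hence there is no ML state. The conclusion of Theorem \ref{main} therefore fails for some bounded operators, and the boundedness of the bins in (H) cannot be dropped.

Third, take a qubit with $m=1$, $E_1={\rm diag}(1/2,1)$ and $\rho^0={\rm diag}(1-\mu,\mu)$, where $0<\mu\le1/2$. Then $\rho^0\succeq\mu\Gamma$, $F(\rho^0)\ge-\log2$ and $F^*=0$. The gradient has the form ${\rm diag}(u,2u)$. A step multiplies the ratio of the second population to the first by $(1+2tu)^2/(1+tu)^2<4$. Therefore $F(\rho^k)\le\log(3/4)$ as long as $4^{k+1}\mu\le1$. The logarithm in Theorem \ref{entry} cannot be improved by any choice of positive stepsizes.

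\section{Final remarks}\label{final}

For compact measurements and for binned homodyne data, the Armijo-type Diluted $R\rho R$ algorithm needs neither a cutoff nor a regularization. It converges from every faithful state to a maximizer of the likelihood, and its error is $o(1/k)$. The proof in case (H) uses the quadratures only through the compactness of the products $Q_jQ_l$ and property (U). It therefore also covers several modes, with bounded boxes as bins, provided that any two settings have different phases modulo $\pi$ in every mode.

Some limitations remain. The constants come from the \L{}ojasiewicz inequality and from compactness, and we have no explicit estimates for them. Corollary \ref{cutoff} concerns truncations of one faithful state, such as a thermal state, and does not cover the starting points $I/d$. For lossy homodyne detection with the exact Gaussian response, the essential spectrum contains an interval, and we have only the conditional statement at the end of Theorem \ref{main}. We do not know whether $F(\rho^k)\to F^*$ for all bounded measurement operators.

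\end{document}
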